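\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{A $7/5$ Law for the Open-Loop Exploration of Smooth Gaussian Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reconnaissance theory of Baronov and Baillieul guarantees recovery of the topology of a scalar field once gradient lines have reached all of its extrema. We determine how many gradient lines this takes when their starting points are chosen without feedback. The field is a centered stationary Gaussian field in a fixed dimension $d\geq2$, whose spectral density has all moments and is positive on an open set. This includes the field used in their simulations and experiments.

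We prove that local maxima whose basins of attraction have volume at most $a$ occur with intensity of order $a^{5/2}$ as $a\to0$. The exponent depends neither on the covariance nor on the dimension. Finding all maxima in a cube of volume $N$, from uniformly random starting points in a slightly larger cube, takes on the order of $N^{7/5}$ gradient lines. No choice of starting points that is independent of the field achieves a smaller order, whereas a simple feedback rule that reads the gradient magnitude needs $N^{1+o(1)}$ lines. In the plane we obtain the exact asymptotics of the small-basin intensity and a Fr\'echet limit law for the number of random starts.
\end{abstract}

\section{Introduction}

In the framework of Baronov and Baillieul \cite{BB}, a mobile sensor learns a scalar field by two kinds of motion. Gradient lines locate extrema (exploration), and isolines close in on the critical level sets that those extrema imply (exploitation). The theory of the second phase is conditional on the success of the first. The bound on the remaining topological uncertainty \cite[Cor.~5]{BB}, which \cite[Thm.~6]{BB} drives to zero, assumes that every extremum is known, and by \cite[Thm.~2]{BB} each missing extremum leaves two cells of the topology induced partition uncounted. How long exploration takes is examined there only through simulation.

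A gradient line finds a maximum when it starts in that maximum's basin of attraction, so the answer depends on the smallest basins. The same question arises for the multistart method of global optimization, where it has been studied by postulating a law for the basin sizes \cite{BRK,GK}. Finding all of $N$ maxima takes about $N\log N$ random starts if the basins are equal, and on the order of $N^2$ if their relative sizes are uniform on the simplex \cite{GK}. Basins have been analyzed for certain random potentials with logarithmic singularities, where they all have the same area \cite{NSV}. For smooth Gaussian fields there are results on local quantities, such as the heights of maxima \cite{CS}, nearby pairs of critical points \cite{BCW}, and a single gradient step \cite{CRZ}. We know of no earlier determination of the frequency of small basins, whose volume is a nonlocal function of the field.

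We show that this frequency has the exponent $5/2$ for every field satisfying Assumption~\ref{as:field} below, in every fixed dimension $d\geq2$. The cost of open-loop exploration then has the exponent $1+2/5$. The following heuristic explains the number. Maxima whose Hessian has $j$ eigenvalues of size at most $r$ occur with frequency $r^{j(j+3)/2}$. If each weak direction narrowed the basin by a factor $r$, these maxima would give the exponent $(j+3)/2$. For $j=1$ this narrowing typically does not happen, because a maximum about to merge with a saddle still attracts a large region on its other side. For $j=2$ it does happen. A small peak at the center of a monkey saddle attracts a region of area of order $r^2$, with three tails that thin out rapidly.

The main analytic step is a deterministic inequality for the volume of a basin (Theorem~\ref{thm:volume}), which shows that no other degeneracy is more frequent. Its proof uses a boundary value problem in the spirit of Levinson \cite{Lev} and Shilnikov \cite{SSTC}. The idea that competing singularities determine a statistical exponent comes from Berry's work in optics \cite{Berry}. The planar limit theorem also uses a property of cubic polynomials that goes back to Chicone \cite{Chi}, for which we include a proof.

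Section~\ref{sec:model} gives the model and the results. Sections~\ref{sec:volume} and~\ref{sec:umbilic} contain the deterministic geometry. Section~\ref{sec:freq} applies it to Gaussian fields, and Section~\ref{sec:explore} compares exploration strategies. Section~\ref{sec:end} lists open problems. We use the following notation.
\begin{itemize}
\item $|E|$ is the volume of a set $E$. Matrices and higher derivatives carry the operator norm.
\item $c$ and $C$ are positive constants that may change from line to line.
\item Smooth functions carry the topology of locally uniform convergence of all derivatives.
\item For a positive definite matrix $A$ with eigenvalues $\lambda_1\leq\dots\leq\lambda_d$,
\[
\Theta(A)=\lambda_1^{1/2}\lambda_2^{3/2}\lambda_3\cdots\lambda_d .
\]
At a maximum of a function $F$, the $\lambda_i$ are the eigenvalues of $-D^2F$.
\end{itemize}

\section{Exploration with gradient lines}
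\label{sec:model}

\subsection{The field and its basins}

\begin{assumption}
\label{as:field}
The dimension $d\geq2$ is fixed, and $f$ is a centered stationary Gaussian field on $\real^d$. Its spectral measure has finite moments of all orders, and has a density that is positive on some nonempty open set.
\end{assumption}

Such a field is almost surely a smooth Morse function. The covariance $\exp(-|x-y|^2/2\ell^2)$ of \cite{BB} is an example. Neither isotropy nor a rate of decay of correlations is required. Assumption~\ref{as:field} is in force in every statement about $f$, and constants may depend on $d$ and on the law of $f$.

\begin{definition}
\emph{Ascending} and \emph{descending} orbits of a function $F$ solve $\dot x=\nabla F$ and $\dot x=-\nabla F$, respectively. The \emph{basin} $B(x)$ of a nondegenerate local maximum $x$ is the set of points whose ascending orbits converge to $x$. The \emph{local basin} $B'(x)\subset B(x)$ consists of the points whose ascending orbits also stay within distance $1$ of $x$. For a maximum at the origin we write $B_F$ and $B'_F$.
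\end{definition}

Let $\nu(a)$ be the expected number of local maxima $x\in[0,1]^d$ of $f$ with $|B(x)|\leq a$. Define $\nu'(a)$ in the same way using $B'(x)$.

\begin{theorem}
\label{thm:tail}
For $0<a\leq1$,
\[
c\,a^{5/2}\leq\nu(a)\leq\nu'(a)\leq C\,a^{5/2}.
\]
The upper bound holds for all $a>0$.
\end{theorem}

\subsection{The cost of exploration}

The search domain is $X=[0,L]^d$, where $L$ is a positive integer. Its volume $N=L^d$ is proportional to the expected number of maxima in it. A strategy chooses starting points and maps the whole gradient line through each one, even if the line leaves $X$. A maximum is \emph{found} once some starting point lies in its basin. Let $\tau_L$ be the number of lines used when all maxima in $X$ have been found.

\begin{definition}
A strategy is \emph{open loop} if its sequence of starting points in $\real^d$ is independent of $f$. The \emph{uniform} strategy draws them independently and uniformly from $X^+=[-1,L+1]^d$.
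\end{definition}

The uniform strategy is the exploration rule of the scanning protocol \cite[Alg.~2]{BB}, apart from the margin. We use the margin in place of the condition in \cite{BB} that the field be constant on the boundary. Grids and low-discrepancy sequences are also open loop.

\begin{theorem}
\label{thm:cost}
(i) Suppose that $k=\rho N$ lines are mapped, with $\rho\geq1$. The expected number of maxima in $X$ that are missed is at most $CN\rho^{-5/2}$ for the uniform strategy, and at least $cN\rho^{-5/2}$ for every open-loop strategy.

(ii) For every $t>0$, the uniform strategy satisfies
\[
\Prob(\tau_L>tN^{7/5})\leq Ct^{-5/2},
\]
and every family of open-loop strategies satisfies
\[
\limsup_{L\to\infty}\Prob(\tau_L\leq tN^{7/5})\leq Ct^{5/12}.
\]
\end{theorem}

\begin{remark}
The descending ends of the lines find the minima. Since $-f$ has the same law as $f$, Theorem~\ref{thm:cost} also holds with extrema in place of maxima.
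\end{remark}

In the plane, the setting of \cite{BB}, more is true. For a positive definite $2\times2$ matrix $S$ and a cubic form $T$, put
\begin{equation}
\label{eq:P}
P(z)=-\tfrac12\,z\cdot Sz+T(z),\qquad V(S,T)=|B_P|\in(0,\infty].
\end{equation}
Let $\varphi(A)$ be the density of $(\nabla f(0),-D^2f(0))$ at $(0,A)$. Let $f^0$ be the field conditioned on $\nabla f(0)=0$ and $D^2f(0)=0$, and let $T^0$ be its cubic Taylor term at the origin. Define
\begin{equation}
\label{eq:kappa}
\kappa=\varphi(0)\int_{S>0}\det S\;\Prob\bigl(V(S,T^0)\leq1\bigr)\,dS .
\end{equation}
Densities and integrals over symmetric matrices refer to the entries on and above the diagonal.

\begin{theorem}
\label{thm:plane}
Let $d=2$. Then $0<\kappa<\infty$, and $\nu(a)=(\kappa+o(1))a^{5/2}$ as $a\to0$. For the uniform strategy and every $t>0$,
\[
\lim_{L\to\infty}\Prob(\tau_L\leq tN^{7/5})=\exp\bigl(-\Gamma(7/2)\,\kappa\,t^{-5/2}\bigr).
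\]
\end{theorem}

\section{A lower bound for the volume of a basin}
\label{sec:volume}

\begin{theorem}
\label{thm:volume}
Let $d\geq2$, and let $F$ be $C^4$ on the closed unit ball of $\real^d$, with derivatives of orders $2$, $3$ and $4$ bounded by $M$. If the origin is a nondegenerate local maximum, then
\[
|B'_F|\geq c_d\,M^{-d}\,\Theta\bigl(-D^2F(0)\bigr),
\]
where $c_d>0$ depends only on $d$.
\end{theorem}

\begin{IEEEproof}
Dividing $F$ by $M$ does not change its gradient lines. So we take $M=1$, and then $\lambda_d\leq1$. In orthonormal eigencoordinates the ascending flow is $\dot x_i=-\lambda_ix_i+G_i(x)$, where $G(0)=0$ and
\[
|G(x)-G(\tilde x)|\leq\max(|x|,|\tilde x|)\,|x-\tilde x| .
\]
Orient the first axis so that $\partial_1^3F(0)\leq0$, and write $x=(x_1,y)$. Then
\begin{equation}
\label{eq:three}
\frac{d|x|}{dt}\leq-\lambda_1|x|+|x|^2,\qquad
\frac{d|y|}{dt}\leq-\lambda_2|y|+|x|^2,\qquad
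G_1(x)\leq|x_1|^3+|x||y| .
\end{equation}
In particular, the ball $|x|<\lambda_1$ lies in $B'_F$.

\emph{Step 1: a family of orbits.} Put $\mu_1=\sqrt{\lambda_1\lambda_2}$ and $\mu_i=\lambda_i$ for $i\geq2$. Put $t_i=1/\mu_i$, so that $t_1$ is the largest of these times. The function
\[
w(t)=\sum_{i=1}^d\frac{\mu_i}{(1+\mu_it)^2}
\]
is decreasing, $t^2w(t)$ is increasing, $w(t)\leq d\min(1,1/t)$, and $\int_0^\infty w=d$. Let $\eta>0$ be small, depending only on $d$. For $a$ in the box
\[
Q=[0,\eta\mu_1]\times\prod_{i\geq2}[-\eta\mu_i,\eta\mu_i],
\]
consider on $[0,t_1]$ the system
\begin{equation}
\label{eq:bvp}
x_i(t)=e^{-\lambda_it}a_i+\int_{t_i}^te^{-\lambda_i(t-s)}G_i(x(s))\,ds,\qquad 1\leq i\leq d.
\end{equation}
Its solutions are ascending orbits. The first terms on the right form a vector of length at most $4\eta w(t)$. The kernel is at most $e$ for $s$ between $t_i$ and $t$. Moreover,
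\begin{equation}
\label{eq:kernel}
\Bigl|\int_{t_i}^te^{-\lambda_i(t-s)}w(s)^2\,ds\Bigr|\leq5d\,w(t).
\end{equation}
For $t\leq t_i$ this follows from $w(s)\leq w(t)$ and $\int w=d$. For $t>t_i$ we have $i\geq2$, and it follows from the two bounds
\[
w(s)\leq d\lambda_i,\qquad w(s)\leq(t/s)^2w(t)\leq\bigl(1+\lambda_i(t-s)\bigr)^2w(t).
\]
By \eqref{eq:kernel}, the right side of \eqref{eq:bvp} is a contraction, in the norm $\sup|x|/w$, of the set of continuous paths with $|x(t)|\leq5\eta w(t)$. These paths stay in the unit ball. Let $x^a$ be the fixed point.

\emph{Step 2: the volume of their initial points.} Subtract \eqref{eq:bvp} for two parameters $a,b\in Q$. Since $\int w=d$, the integral terms differ by at most $C\eta\sup|x^a-x^b|$. Hence $\sup|x^a-x^b|\leq2|a-b|$, and then
\[
|x^a(0)-x^b(0)-(a-b)|\leq\tfrac12|a-b| .
\]
The points $x^a(0)$ therefore fill a compact set of volume at least $2^{-d}|Q|=c_d\Theta$.

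\emph{Step 3: convergence.} On $[t_1/2,t_1]$ we have $|x^a|\leq10d\eta\mu_1$. Apply the second inequality of \eqref{eq:three} on this interval, and use $e^{-s/2}\leq1/s$ and $\mu_1^2/\lambda_2=\lambda_1$. This gives
\[
|y(t_1)|\leq10d\eta\mu_1e^{-\lambda_2/(2\mu_1)}+\frac{(10d\eta\mu_1)^2}{\lambda_2}\leq\frac{\lambda_1}8 .
\]
Also $0\leq x_1(t_1)\leq\eta\mu_1$ by \eqref{eq:bvp}. If $x_1(t_1)\leq\lambda_1/2$, the orbit is already in the ball $|x|<\lambda_1$. Otherwise it is in the region
\[
\lambda_1/2\leq x_1\leq\eta\mu_1,\qquad |y|\leq\lambda_1/8 .
\]
There $|x|\leq2x_1$ and $x_1^2\leq\eta^2\lambda_1\lambda_2$. By \eqref{eq:three}, $|y|$ decreases where $|y|=\lambda_1/8$, and $\dot x_1\leq-\lambda_1x_1/2$ throughout the region. The orbit thus leaves through the face $x_1=\lambda_1/2$, which lies in the same ball.
\end{IEEEproof}

\section{Basins near a degenerate critical point}
\label{sec:umbilic}

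A basin is the union of the descending orbits that issue from its maximum. To bound it from above we follow these orbits outward. By Liouville's formula, the descending orbits $x(t)$ that start on a piece of hypersurface $\Sigma$ sweep out a volume of at most
\begin{equation}
\label{eq:liouville}
\int_\Sigma|\nabla F|\int_0^\infty\exp\Bigl(-\int_0^t\Delta F(x(s))\,ds\Bigr)dt\,d\Sigma .
\end{equation}

\subsection{Valleys}

Let $T$ be a cubic form on $\real^2$. In polar coordinates $(s,\theta)$, write $T=s^3h(\theta)$. Call $\theta_*$ an \emph{outlet} if $h(\theta_*)<0$ and $h'(\theta_*)=0$. Call it a \emph{steep valley} if in addition
\[
\beta(\theta_*):=-\frac{h''(\theta_*)}{3h(\theta_*)}>2 .
\]

Suppose that planar vector fields $Y_n$ satisfy
\begin{equation}
\label{eq:Yn}
Y_n\to Y_0=-\nabla T+O(|x|^3)\ \text{ in $C^3$ near }0,\qquad Y_n(0)=0,\qquad |DY_n(0)|\leq Cr_n,
\end{equation}
where $r_n\to0$. After the time change $d\sigma=s\,dt$, their orbits satisfy
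\begin{equation}
\label{eq:polar}
\frac{d\log s}{d\sigma}=-3h(\theta)+e_1,\qquad\frac{d\theta}{d\sigma}=-h'(\theta)+e_2 .
\end{equation}
By Taylor's theorem, $e_1$, $e_2$ and their $\theta$-derivatives are $O(r_n/s+s)+o(1)$ as $n\to\infty$.

\begin{lemma}
\label{lem:funnel}
Assume \eqref{eq:Yn}. Let $\theta_*$ be a steep valley, and let $2<b<\beta(\theta_*)$. For each small $\omega>0$ there are $R_0,\eta>0$ such that the following holds for large $n$. In the sector
\[
R_0r_n\leq s\leq\eta,\qquad|\theta-\theta_*|\leq\omega,
\]
orbits move outward and leave only through $s=\eta$. The angle between two orbits at radius $s$, multiplied by $s^b$, is nonincreasing.

For fixed $R\geq R_0$, the orbits that start on the arc $s=Rr_n$ of the sector leave through an arc of length $O(r_n^b)$. This arc converges to a point of the unique orbit of $Y_0$ that lies in $|\theta-\theta_*|\leq\omega$ for all $0<s\leq\eta$.
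\end{lemma}

We call this last orbit, continued forward in time, the \emph{valley line}.

\begin{IEEEproof}
The function $h'/(3h)$ vanishes at $\theta_*$ and has derivative $-\beta(\theta_*)$ there. Choose $\omega$ small, and then $R_0$ large and $\eta$ small. In the sector, \eqref{eq:polar} gives $d\log s/d\sigma\geq c$ and $d\theta/d\log s=H_n(s,\theta)$, where $\partial_\theta H_n\leq-b$ and $H_n$ points inward on the two sides. This proves the first assertions and the bound on the length.

The same estimates hold for $Y_0$ on $0<s\leq\eta$, so at most one of its orbits stays in the sector for all such $s$. Every subsequential limit of orbits of $Y_n$ starting on $s=Rr_n$ is such an orbit.
\end{IEEEproof}

\subsection{A stable source of small basins}

Write $x=(u,v)\in\real^2\times\real^{d-2}$, with $v$ absent if $d=2$, and put
\[
F_*(u,v)=d^7\Bigl(\tfrac13\operatorname{Re}(u_1+iu_2)^3+\tfrac14|u|^4\Bigr)-\tfrac12|v|^2+\tfrac14|v|^4 .
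\]
Its cubic term is a monkey saddle. The function $h$ is a multiple of $\cos3\theta$, so all three outlets are steep valleys, with $\beta=3$.

\begin{proposition}
\label{prop:stable}
There are a neighborhood $\mathcal U$ of $F_*$ and a constant $C$ such that $|B_F|\leq C\lambda_2^2$ for every $F\in\mathcal U$ that has a nondegenerate local maximum at the origin.
\end{proposition}

\begin{IEEEproof}
Otherwise there are such functions $F_n\to F_*$ with $|B_{F_n}|/r_n^2\to\infty$, where $r_n=\lambda_2(F_n)\to0$. We may assume that $F_n(0)=0$.

\emph{Step 1: reduction to the plane.} Pass to a subsequence along which the $C^n$ norm of $F_n-F_*$ on the unit ball is at most $2^{-n^2}$. Let $\zeta$ be smooth and supported in $(3/4,5/4)$, with $\zeta(1)=1$. Then $F_*+\sum_n\zeta(2^n\alpha)(F_n-F_*)$ is smooth in $(x,\alpha)$ near the origin, and equals $F_n$ at $\alpha=2^{-n}$.

We use the center manifold reduction theorem with parameters \cite[Ch.~5]{SSTC}. It applies to a smooth family of vector fields near an equilibrium whose eigenvalues off the imaginary axis all have negative real part. For each finite $k$ it gives local $C^k$ coordinates, depending in a $C^k$ way on the parameter, in which the equation for the center variables does not involve the other variables.

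Here it gives coordinates on a fixed neighborhood of the origin, again called $(u,v)$, in which the descending flow of $F_n$ satisfies $\dot u=Y_n(u)$. The coordinate maps fix the origin and converge in $C^4$ to a map tangent to the identity. The original plane $v=0$ is invariant for $F_*$, so the limit of $Y_n$ is $-\nabla T+O(|u|^3)$, where $T$ is the cubic term of $F_*$. The map $DY_n(0)$ is conjugate, by a map close to an isometry, to $-D^2F_n(0)$ restricted to its two weakest eigendirections. Thus \eqref{eq:Yn} holds.

\emph{Step 2: the part near the origin.} Fix $\omega,R_0,\eta$ as in Lemma~\ref{lem:funnel}, with $b=5/2$ and $\eta$ small, and let $R$ be large. When an orbit of $Y_n$ issuing from $0$ first reaches $s=Rr_n$, its radius is not decreasing. By \eqref{eq:polar}, $\cos3\theta\leq1/2$ at that moment. The equation $d\theta/d\sigma=-h'(\theta)$ brings every such angle within $\omega/2$ of a valley in a time that depends only on $\omega$ and $d$. So for large $R$ and $n$ the orbit enters one of the three sectors while its radius changes by a bounded factor.

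By Lemma~\ref{lem:funnel}, these planar orbits, stopped at $s=\eta$, cover an area of at most
\[
Cr_n^2+C\int_{r_n}^\eta s\,(r_n/s)^{5/2}\,ds\leq Cr_n^2 .
\]
They meet $s=\eta$ in arcs of total length $O(r_n^{5/2})$. Now stop the descending orbits of $F_n$ from $0$ when they first reach the boundary of $\{|u|\leq\eta,\ |v|\leq\eta\}$. They cover a volume $O(r_n^2)$, and their endpoints form a set $\Sigma_n$ of surface measure $O(r_n^2)$. Each has crossed a fixed shell on which $|\nabla F_n|\geq c$, so $F_n\leq-c$ on $\Sigma_n$.

\emph{Step 3: the remaining part.} The function $F_*$ tends to $+\infty$ at infinity, and its value at every critical point other than $0$ is at most $-1/4$. We have
\[
\Delta F_*=4d^7|u|^2+d|v|^2-(d-2).
\]
Where this is nonpositive, $|u|\leq d^{-3}/2$ and $|v|^2\leq1-2/d$, and hence $F_*\geq-1/4+1/(2d^2)$. Thus $\Delta F_*\geq c$ on the compact set $K=\{F_*\leq-1/4+1/(4d^2)\}$.

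For large $n$, a descending orbit from $\Sigma_n$ stays in a fixed compact set and reaches the level $F_n=-1/4+1/(8d^2)$ in bounded time. After that it remains in $K$. The integrand over $\Sigma_n$ in \eqref{eq:liouville} is therefore bounded. So $|B_{F_n}|=O(r_n^2)$, a contradiction.
\end{IEEEproof}

The next lemma shows that such maxima do not occur in tight clusters.

\begin{lemma}
\label{lem:alone}
Let $0$ be a critical point of a smooth function $F_0$. Suppose that its cubic Taylor term, restricted to $\ker D^2F_0(0)$, has no nonzero critical point. Then for some $\delta>0$, no function sufficiently close to $F_0$ has one local maximum at $0$ and another in $0<|x|\leq\delta$.
\end{lemma}

\begin{IEEEproof}
Suppose that $F_n\to F_0$ has maxima at $0$ and at $s_ne_n$, where $s_n\downarrow0$, $|e_n|=1$ and $e_n\to e$. The matrix $A_n=-D^2F_n(0)$ is positive semidefinite. Expanding $\nabla F_n(s_ne_n)=0$ gives
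\[
A_ne_n=\tfrac12s_nD^3F_n(0)[e_n,e_n]+O(s_n^2).
\]
So $e$ is in the kernel, and by hypothesis some fixed $w$ in the kernel satisfies $|w\cdot A_ne_n|\geq cs_n$. The derivative of $s\mapsto F_n(se_n)$ vanishes at $0$, at $s_n$ and at a point between them. This gives $e_n\cdot A_ne_n=O(s_n^2)$. Since $w\cdot A_nw\to0$, the Cauchy--Schwarz inequality gives $w\cdot A_ne_n=o(s_n)$, a contradiction.
\end{IEEEproof}

\subsection{The cubic model in the plane}

For the next lemma, compare \cite{Chi}.

\begin{lemma}
\label{lem:straight}
Let $P$ be a cubic Morse polynomial on $\real^2$. If a gradient orbit joins two saddles, then the line through them is invariant under the gradient flow.
\end{lemma}

\begin{IEEEproof}
In orthonormal eigencoordinates $(u,v)$ at any critical point, the ascending flow has $\dot v=\alpha u^2+v\,l(u,v)$. Here $l$ is affine and $l(0)$ is the eigenvalue belonging to $v$. Thus along every orbit
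\begin{equation}
\label{eq:mono}
v\exp\Bigl(-\int l\,dt\Bigr)\ \text{ is monotone, and is constant if }\alpha=0 .
\end{equation}

Let $\gamma$ ascend from a saddle $p$ to a saddle $q$. Place them on the horizontal axis with $p<q$. On this axis the vertical component of $\nabla P$ is $k(x-p)(q-x)$. Suppose that $k\neq0$. After a reflection, $k>0$. The mixed second derivative is nonzero at $p$ and at $q$, so the tangent lines of $\gamma$ at its ends are not horizontal.

Apply \eqref{eq:mono} at $p$, with $v$ normal to the tangent line. The monotone quantity tends to $0$ as $t\to-\infty$, so $\gamma$ stays on one side of that line. The same holds at $q$. Hence $\gamma$ can meet the axis only between $p$ and $q$, where it crosses upward. If $\gamma$ lies entirely below the axis, replace $P(z)$ by $-P(-z)$, which preserves the sign of $k$.

We may therefore assume that a final arc of $\gamma$ runs above the axis from a point $p'\in[p,q)$ to $q$. Together with $[p',q]$ it bounds a domain $D$, which it encircles clockwise. Orbits that enter $D$ through the segment cannot leave, and only finitely many orbits converge to saddles. So $D$ contains a local maximum $m$.

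The orbit $\gamma$ visits both sides of each eigenline at $m$. By \eqref{eq:mono}, the corresponding $\alpha$ is nonzero, so the eigenline contains no other critical point, and $\gamma$ changes sides only once. Both eigenlines thus strictly separate $p$ from $q$. They are orthogonal, so $(p-m)\cdot(q-m)<0$.

Use the positively oriented coordinates $z=m+\xi(p-m)+\upsilon(q-m)$. Since $m$, $p$ and $q$ are critical,
\[
P=P(m)+c_1\bigl(\tfrac13\xi^3-\tfrac12\xi^2\bigr)+c_2\bigl(\tfrac13\upsilon^3-\tfrac12\upsilon^2\bigr)+c_3\,\xi\upsilon(1-\xi-\upsilon),\qquad c_2>0 .
\]
The flow is $\dot\xi=g_1P_\xi+gP_\upsilon$, $\dot\upsilon=gP_\xi+g_2P_\upsilon$. Its coefficients form the inverse Gram matrix of the basis, so $g>0$.

A ray from $m$ in the quadrant $\xi,\upsilon\leq0$ misses the horizontal axis. It therefore contains a point of $\gamma$ at which $\xi\dot\upsilon-\upsilon\dot\xi\leq0$. On the ray $\xi=0$ this expression is $-\upsilon^2(1-\upsilon)(g_1c_3-gc_2)$, so $g_1c_3\geq gc_2>0$. On the ray $(\xi,\upsilon)=-t(g_1,g)$, $t>0$, it is then
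\[
t^2(g_1g_2-g^2)\bigl[g_1c_3(1+g_1t+2gt)-gc_2(1+gt)\bigr]>0 .
\]
This is a contradiction. Hence $k=0$.
\end{IEEEproof}

Let $F_0$ be smooth on $\real^2$, with vanishing gradient and Hessian at $0$ and with cubic term $T$. Let $S>0$, and let $P$ be as in \eqref{eq:P}. We call $(S,F_0)$ \emph{generic} if the following hold.
\begin{itemize}
\item[(G1)] None of $h$, $h''$ and $h''+6h$ vanishes at a zero of $h'$.
\item[(G2)] $P$ is a Morse function, and no gradient orbit joins two of its saddles.
\item[(G3)] For $Y_0=-\nabla F_0$, the valley line of each steep valley converges to a nondegenerate local minimum of $F_0$.
\end{itemize}

\begin{proposition}
\label{prop:limit}
Let $(S,F_0)$ be generic. Suppose that $F_n\to F_0$, $\nabla F_n(0)=0$ and $D^2F_n(0)=-r_nS$, with $r_n\downarrow0$. Then both $|B_{F_n}|/r_n^2$ and $|B'_{F_n}|/r_n^2$ tend to $V(S,T)$.
\end{proposition}

\begin{IEEEproof}
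The functions $P_n(z)=r_n^{-3}(F_n(r_nz)-F_n(0))$ converge to $P$. If $z\in B_P$, then $r_nz\in B'_{F_n}$ for large $n$. Fatou's lemma gives the lower bound. It remains to prove $\limsup|B_{P_n}|\leq V$ when $V<\infty$.

\emph{Step 1: bounded sets.} A cubic on a line has at most one strict local maximum, so $0$ is the only local maximum of $P$. By (G1), $|\nabla P|\to\infty$ at infinity, so $P$ is unbounded along every unbounded orbit. Let $Z$ be the union of the critical points of $P$ and the finitely many orbits that descend from its saddles. Every point outside $B_P\cup Z$ ascends to a level above $P(0)$, and this persists under small changes of the point and of the function. Hence $\partial B_P\subset Z$, and the indicator function of $B_{P_n}$ converges almost everywhere to that of $B_P$.

\emph{Step 2: $B_P$ reaches infinity only through steep valleys.} For large $s$, the descending flow of $P$ has the form \eqref{eq:polar} with errors $O(1/s)$. Along an unbounded descending orbit $P\to-\infty$, so $s\to\infty$ and $\sigma\to\infty$. The angle then converges to a zero of $h'$, which must be an outlet.

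Fix a small $\omega$. Outside a large disc, $Z$ lies within angle $\omega/2$ of the outlets. The remaining sectors have infinite area and miss $\partial B_P$, so they miss $B_P$.

At an outlet that is not steep, $\beta<2$ by (G1). Suppose that $B_P$ contained a point far out in its sector, and therefore a short circular arc. The descending orbits of this arc stay in $B_P$, and hence in the sector. The calculation in Lemma~\ref{lem:funnel} shows that at radius $s$ they fill an angle of at least $cs^{-b'}$, for some $b'<2$. This would give $V=\infty$. So for large $R$, the closure of $B_P$ meets the circle $s=R$ only within angle $\omega/2$ of steep valleys.

\emph{Step 3: the tails.} Fix such an $R\geq R_0$, large enough to enclose all critical points of $P$. Consider descending orbits of $P_n$ from $0$, stopped on first reaching $s=R$. By the usual compactness of gradient lines, any sequence of these has a subsequence converging to a possibly broken orbit of $P$. By (G2), the limit has at most one break, at a saddle. Both orbits descending from that saddle lie in the closure of $B_P$, since $B_P$ is open and contains an orbit descending into the saddle. So for large $n$ all the stopped orbits end in the sectors of Lemma~\ref{lem:funnel}.

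Take $b>2$ smaller than $\beta$ at every steep valley. In the original scale, and for $R'\geq R$, the continuations of these orbits cover an area of at most $Cr_n^2(R')^{2-b}$ between the radii $R'r_n$ and $\eta$. They leave through arcs of length $O(r_n^b)$ that converge to points of the valley lines. By (G3), orbits from these arcs enter, in bounded time, a trapping neighborhood of a minimum on which $\Delta F_n\geq c$. By \eqref{eq:liouville}, they sweep out an area $O(r_n^b)=o(r_n^2)$.

Using Step 1 in the disc of radius $R'$, we obtain $\limsup|B_{P_n}|\leq V+C(R')^{2-b}$. Let $R'\to\infty$.
\end{IEEEproof}

\section{The frequency of small basins}
\label{sec:freq}

\subsection{Conditioning on maxima}

If a compactly supported distribution annihilates $f$ almost surely, then its Fourier transform vanishes on an open set, and so the distribution is zero. Hence the partial derivatives of $f$ at distinct points are linearly independent. By duality, the Cameron--Martin space of $f$ is dense in $C^\infty$, and the law of $f$ has full support.

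The covariance and all its derivatives tend to zero at infinity, by the Riemann--Lebesgue lemma. Fix $j$ and $\delta>0$. The covariance matrix of the gradients and Hessians at points $\mathbf x=(x_1,\dots,x_j)$ with mutual distances at least $\delta$ is then uniformly positive definite. Indeed, any sequence of such configurations has a subsequence that splits into clusters which converge after translation and are asymptotically independent.

Let $f^{\mathbf x,\mathbf A}$ be the field conditioned on $\nabla f(x_i)=0$ and $D^2f(x_i)=-A_i$ for all $i$. Let $\varphi_{\mathbf x}(\mathbf A)$ be the density of these data. For a single point at the origin we write $f^A$ and $\varphi(A)$. By Gaussian regression, $f^{\mathbf x,\mathbf A}$ is a continuous linear projection of $f$ plus a deterministic function that is linear in $\mathbf A$. This has three consequences.
\begin{itemize}
\item[(R1)] Uniformly over $\delta$-separated points, $\varphi_{\mathbf x}(\mathbf A)\leq Ce^{-c|\mathbf A|^2}$. The $C^4$ norms of $f^{\mathbf x,\mathbf A}$ on the unit balls about the $x_i$ are at most $(1+|\mathbf A|)M_0$, where $M_0\geq1$ does not depend on $\mathbf A$ and each of its moments is uniformly bounded.
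\item[(R2)] Suppose that the mutual distances tend to infinity and that $\mathbf A$ converges. Then $\varphi_{\mathbf x}(\mathbf A)-\prod_i\varphi(A_i)\to0$. The fields $f^{\mathbf x,\mathbf A}(x_i+\cdot)$ converge jointly in law in $C^\infty$ to independent fields $f^{A_i}$, taken at the limiting matrices.
\item[(R3)] The support of $f^A$ consists of all smooth functions with the prescribed gradient and Hessian. The Cameron--Martin space of $f^0$ is dense in its support.
\end{itemize}

The Kac--Rice formula \cite[Ch.~6]{AW} states that, for a nonnegative Borel weight $W$,
\begin{equation}
\label{eq:KR}
\E\sum_{\mathbf x}W(\mathbf x,f)=\int\!\!\int_{A_i>0}\varphi_{\mathbf x}(\mathbf A)\;\E W(\mathbf x,f^{\mathbf x,\mathbf A})\prod_i\det A_i\;d\mathbf A\,d\mathbf x .
\end{equation}
The sum is over ordered $j$-tuples of distinct local maxima. The formula extends from continuous to Borel weights because both sides are measures. Basin volumes are lower semicontinuous in the function, so they may be used in $W$.

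We also use Weyl's formula. In terms of eigenvalues and an orthonormal eigenframe, $dA$ is a constant multiple of $\prod_{i<l}(\lambda_l-\lambda_i)\,d\lambda$ times Haar measure.

\subsection{Proof of Theorem~\ref{thm:tail}}

\emph{Upper bound.} We have $\det A\prod_{i<l}(\lambda_l-\lambda_i)\leq\prod_i\lambda_i^{\,i}$. The substitution $\lambda_1=u\lambda_2$ gives
\begin{equation}
\label{eq:five}
\iint_{0<\lambda_1<\lambda_2}\lambda_1\lambda_2^2\;\mathbf 1\{\lambda_1^{1/2}\lambda_2^{3/2}\leq s\}\,d\lambda_1d\lambda_2=\frac{s^{5/2}}5\int_0^1u^{-1/4}\,du=\frac4{15}s^{5/2}.
\end{equation}
Apply this with $s/(\lambda_3\cdots\lambda_d)$ in place of $s$. The remaining factors $\lambda_i^{\,i-5/2}$, $i\geq3$, are integrable at zero. Thus for $R\geq1$,
\[
\int_{A>0,\ |A|\leq R}\det A\;\mathbf 1\{\Theta(A)\leq s\}\,dA\leq CR^Cs^{5/2}.
\]
If $|A|\leq R$ and $|B'_{f^A}|\leq a$, then Theorem~\ref{thm:volume} and (R1) give $\Theta(A)\leq Ca(RM_0)^d$. Splitting \eqref{eq:KR} according to $R-1<|A|\leq R$, we obtain
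\[
\nu'(a)\leq Ca^{5/2}\,\E M_0^{5d/2}\sum_{R=1}^\infty R^Ce^{-c(R-1)^2}\leq Ca^{5/2}.
\]

\emph{Lower bound.} Shrink $\mathcal U$ in Proposition~\ref{prop:stable} so that Lemma~\ref{lem:alone} applies throughout $\mathcal U$ with some $\delta>0$. Choose a $C^k$ norm on a ball, with $k\geq2$, and $\epsilon>0$ such that
\[
\chi(F)=\max\bigl(0,\,1-\|F-F_*\|/\epsilon\bigr)
\]
vanishes outside $\mathcal U$. Give a maximum $x$ of $f$ the weight $\chi(f(x+\cdot))\mathbf 1\{\lambda_2\leq r\}$. Call it \emph{$r$-thin} if this weight is positive. The expected weight per unit volume is
\[
I(r)=\int_{A>0,\ \lambda_2\leq r}\det A\;\varphi(A)\,\E\chi(f^A)\,dA .
\]
The function $\varphi(A)\E\chi(f^A)$ is continuous and compactly supported. By (R3), it is positive at $-D^2F_*(0)=\operatorname{diag}(0,0,1,\dots,1)$. The integral of $\lambda_1\lambda_2(\lambda_2-\lambda_1)$ over $0<\lambda_1<\lambda_2\leq r$ is a constant times $r^5$. So Weyl's formula gives, for small $r$,
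\begin{equation}
\label{eq:thin}
cr^5\leq I(r)\leq\E\,\#\{r\text{-thin maxima in }[0,1]^d\}\leq Cr^5 .
\end{equation}
Every $r$-thin maximum has a basin of volume at most $Cr^2$. Hence $\nu(Cr^2)\geq cr^5$ for small $r$. Since $\nu$ is nondecreasing, this completes the proof. \hfill$\blacksquare$

\subsection{Genericity in the plane}

\begin{lemma}
\label{lem:generic}
Let $d=2$. For almost every $S>0$, the pair $(S,f^0)$ is almost surely generic.
\end{lemma}

\begin{IEEEproof}
\emph{(G1) and (G2).} The form $T^0$ has a density. A failure of (G1) at a given angle imposes two independent linear conditions on it, so (G1) holds almost surely.

Almost every cubic polynomial is Morse, by Sard's theorem. Invariance of a given line imposes three independent linear conditions, and lines form a two-parameter family. By Lemma~\ref{lem:straight}, almost every cubic polynomial satisfies (G2). This property is invariant under translations. Modulo constants, the map $(S,T,z_0)\mapsto P(\cdot-z_0)$ is a local diffeomorphism into the space of cubic polynomials. So (G2) holds for almost every $(S,T)$.

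\emph{Descending orbits of $f^0$ are bounded.} Let $R$ run through the powers of $2$. By Gaussian concentration and the Borel--Cantelli lemma, the $C^2$ norm of $f^0$ on the disc of radius $3R$ is eventually at most $\log R$. An orbit that crosses the annulus $R\leq|x|\leq2R$ then has $\int|\nabla f^0|\,|dx|\leq2\log R$ there. It therefore contains an arc, with endpoints at distance $7$, on which this integral is at most $\epsilon=C(\log R)/R$.

Let $y\in\mathbb Z^2$ be nearest to the start of this arc. The arc crosses the three rings about $y$ with radii in $[1,2]$, $[3,4]$ and $[5,6]$. In each ring, at least half of the circles contain a point where $|\nabla f^0|\leq2\epsilon$. By the $C^2$ bound, the set $\{|\nabla f^0|\leq3\epsilon\}$ has area at least $c/R$ in each ring.

The gradients of $f^0$ at three separated points far from the origin have a uniformly bounded joint density. So for fixed $y$, the product of the three areas has expectation at most $C\epsilon^6$. It exceeds $(c/R)^3$ with probability at most $C(\log R)^6R^{-3}$. There are $O(R^2)$ choices of $y$, and the sum over $R$ converges. Hence almost surely no descending orbit is unbounded.

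Away from the origin, $f^0$ is almost surely Morse by Bulinskaya's lemma \cite[Ch.~6]{AW}. Each valley line therefore ends at a nondegenerate minimum or saddle.

\emph{Valley lines avoid saddles.} We use the classical perturbation argument \cite{Smale} along a Cameron--Martin direction. Let $\mathcal F$ be the space of smooth functions with vanishing gradient and Hessian at $0$. For $F\in\mathcal F$, the field $-\nabla F/s$ extends smoothly to $s=0$ in polar coordinates, and depends linearly and continuously on $F$. A valley line is the unstable separatrix of its hyperbolic saddle $(0,\theta_*)$.

Suppose that a valley line of $F_1\in\mathcal F$ ends at a nondegenerate saddle $q$. For $F$ near $F_1$, let $D(F)$ be the signed distance, on a fixed transversal, between the continuations of the valley line and of the incoming separatrix of $q$. By the stable manifold theorem with parameters, $D$ is continuously differentiable with respect to some $C^k$ norm on a disc. The connection persists only if $D(F)=0$, because an orbit that passes the saddle falls below its level.

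Let $g$ be the signed distance to the connection, multiplied by a nonnegative bump function centered at one of its regular points. The gradient of $g$ pushes the connection to one side only, so $D'(F_1)g\neq0$. By (R3), we may replace $g$ by a Cameron--Martin vector with the same property. In a convex neighborhood of $F_1$, the set $\{D=0\}$ meets each line parallel to $g$ at most once. The conditional laws of $f^0$ on these lines have no atoms, so this set has probability zero.

The triples $(F_1,\theta_*,q)$ with a connection form a subset of a separable metric space. Countably many of the neighborhoods above therefore cover them. This proves (G3).
\end{IEEEproof}

\section{Open-loop and feedback exploration}
\label{sec:explore}

\subsection{Proof of Theorem~\ref{thm:cost}}

\emph{The uniform strategy.} For a maximum $x\in X$ we have $B'(x)\subset X^+$, and $|X^+|\leq3^dN$. Given $f$, the maximum is thus missed with probability at most $\exp(-3^{-d}\rho|B'(x)|)$. By Theorem~\ref{thm:tail}, the expected number missed is at most
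\[
N\int_0^\infty e^{-3^{-d}\rho a}\,d\nu'(a)\leq CN\rho^{-5/2}.
\]
Taking $k=\lfloor tN^{7/5}\rfloor$ gives the first bound in (ii) for $t\geq1$. For $t<1$ it is trivial.

\emph{Open-loop strategies.} Fix $y\in\real^d$. By stationarity, the probability that $y$ lies in the basin of an $r$-thin maximum equals the expected total volume of the basins of the $r$-thin maxima in $[0,1]^d$. By \eqref{eq:thin} and Proposition~\ref{prop:stable}, this is at most $Cr^7$. Thus $k$ starting points that are independent of $f$ satisfy
\begin{equation}
\label{eq:hit}
\E\,\#\{r\text{-thin maxima found}\}\leq Ckr^7 .
\end{equation}
The expected number of maxima missed in $X$ is therefore at least $N(cr^5-C\rho r^7)$. Taking $r^2$ to be a small multiple of $1/\rho$ completes the proof of (i).

For (ii), fix $K>0$ and put $r=(K/N)^{1/5}$. Let $Z$ be the total weight of the maxima in $X$, so that $\E Z=NI(r)\geq cK$. Let $I_2(x_1,x_2)$ be the weighted pair intensity given by \eqref{eq:KR}. It vanishes for $|x_1-x_2|\leq\delta$, by Lemma~\ref{lem:alone}. Elsewhere it is at most $Cr^{10}$, by (R1) and Weyl's formula.

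The weight $\chi$ is continuous and confines the Hessians to a compact set. So (R2) gives $I_2=I(r)^2+o(r^{10})$ as $|x_1-x_2|\to\infty$, uniformly in $r$. Hence $\operatorname{Var}Z\leq\E Z+o(1)$ as $L\to\infty$, and $\Prob(Z=0)\leq C/K+o(1)$.

If all maxima in $X$ are found, then either $Z=0$ or some $r$-thin maximum is found. By \eqref{eq:hit},
\[
\limsup_{L\to\infty}\Prob(\tau_L\leq tN^{7/5})\leq C/K+CtK^{7/5}.
\]
Choose $K=t^{-5/12}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:plane}}

In the plane, the substitution $A=rS$ gives $\det A\,dA=r^5\det S\,dS$ and $\Theta(A)=r^2\Theta(S)$. For $M\geq1$ we have $e^{-c\Theta/M^2}\leq CM^6(1+\Theta)^{-3}$. So Theorem~\ref{thm:volume} and (R1) give, for $\delta$-separated points and the field $f^{\mathbf x,r\mathbf S}$,
\begin{equation}
\label{eq:dom}
\varphi_{\mathbf x}(r\mathbf S)\;\E\prod_{i=1}^je^{-|B'(x_i)|/r^2}\leq C_{j,\delta}\prod_{i=1}^j\bigl(1+\Theta(S_i)\bigr)^{-3}.
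\end{equation}
By \eqref{eq:five}, the right side is integrable against $\prod_i\det S_i\,dS_i$.

\emph{The intensity.} Let $\mathfrak m$ be the product of the measure $\varphi(0)\det S\,dS$ on $S>0$ with the law of $f^0$. Since $V(tS,T)=t^2V(S,T)$, we have $\mathfrak m\{V\leq v\}=\kappa v^{5/2}$. By \eqref{eq:KR},
\[
r^{-5}\nu(r^2)=\int_{S>0}\det S\;\varphi(rS)\,\Prob\bigl(|B_{f^{rS}}|\leq r^2\bigr)\,dS .
\]
Proposition~\ref{prop:limit} and Lemma~\ref{lem:generic} show that $|B_{f^{rS}}|/r^2\to V$ almost everywhere for $\mathfrak m$. Fatou's lemma and Theorem~\ref{thm:tail} give $\mathfrak m\{V<1\}<\infty$. So $\kappa<\infty$ and $\mathfrak m\{V=1\}=0$. Dominated convergence, justified by \eqref{eq:dom}, now gives $r^{-5}\nu(r^2)\to\kappa$. Theorem~\ref{thm:tail} shows that $\kappa>0$.

\emph{The limit law.} First let the starting points form a Poisson process on $X^+$ of intensity $r^{-2}=tN^{2/5}$, so that $Nr^5=t^{-5/2}$. Basins are disjoint. Given $f$, the maxima are therefore missed independently, with probabilities $\exp(-|B(x)\cap X^+|/r^2)$.

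Let $U$ count the missed maxima in $X$. Let $U_\delta$ count those with no other local maximum within distance $\delta$. Apply \eqref{eq:KR} to the $j$th factorial moment of $U_\delta$, and substitute $A_i=rS_i$ and $x_i=Ly_i$. This produces the factor $t^{-5j/2}$. Only $\delta$-separated tuples contribute, so \eqref{eq:dom} dominates the integrand.

For distinct $y_i$, (R2) and the Skorokhod representation let us assume that the conditioned fields, recentered at the $x_i$, converge almost surely to independent copies of $f^0$. Since $B'(x_i)\subset B(x_i)\cap X^+\subset B(x_i)$, Proposition~\ref{prop:limit} gives the limits of the rescaled areas.

Almost surely $f^0$ is Morse away from $0$ and has no critical point on the circle $|x|=\delta$. Together with Lemma~\ref{lem:alone}, this shows that the indicator of isolation converges to that of the event $E_\delta$ that $f^0$ has no local maximum in $0<|x|\leq\delta$. The $j$th factorial moment therefore tends to $(t^{-5/2}\kappa_\delta)^j$, where
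\[
\kappa_\delta=\int_{E_\delta}e^{-V}\,d\mathfrak m .
\]
So $U_\delta$ converges in law to a Poisson variable with mean $t^{-5/2}\kappa_\delta$.

The same calculation with $j=1$ gives $\E(U-U_\delta)\to t^{-5/2}(\kappa_0-\kappa_\delta)$, where
\[
\kappa_0=\int e^{-V}d\mathfrak m=\Gamma(7/2)\,\kappa .
\]
By (G1), the origin is an isolated critical point of $f^0$, so $\kappa_\delta\to\kappa_0$ as $\delta\to0$. Hence $\Prob(U=0)\to\exp(-\kappa_0t^{-5/2})$.

The number of Poisson starting points is $(1+o(1))tN^{7/5}$ in probability. Success is monotone in the number of starts, and the limit is continuous in $t$. The statement for $\tau_L$ follows. \hfill$\blacksquare$

\subsection{A feedback strategy}

A standard subdivision rule shows that the exponent $7/5$ is due to the lack of feedback.

\begin{proposition}
\label{prop:feedback}
Suppose that the sensor can read $|\nabla f|$ at each starting point. There is a strategy that maps $O(N(\log N)^{d+1})$ gradient lines on average, and finds all maxima in $X$ with probability tending to $1$ as $L\to\infty$.
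\end{proposition}

\begin{IEEEproof}
Divide $X$ into unit cubes and declare them active. Start a line at the center of each active cube. If the cube has side $s\geq L^{-2d}$ and $|\nabla f|\leq s\log L$ at its center, activate its $2^d$ dyadic subcubes.

The gradient has a bounded density. So among all $Ns^{-d}$ cubes of side $s$, the expected number that pass the test is at most $CN(\log L)^d$. There are $O(\log L)$ sizes, which gives the bound on the cost.

With probability tending to $1$, the second and third derivatives of $f$ are at most $(\log L)/d$ on $X^+$. By \eqref{eq:KR}, maxima with $\lambda_1\leq\epsilon$ have intensity $O(\epsilon^2)$. So with probability tending to $1$, every maximum in $X$ also has $\lambda_1\geq L^{-d}$. On these events, every cube that contains a maximum passes the gradient test. Some line thus starts within $\sqrt d\,L^{-2d}$ of each maximum. By the first inequality of \eqref{eq:three}, rescaled, the basin contains the ball of radius $\lambda_1/\log L$ about the maximum. For large $L$ it therefore contains that starting point.
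\end{IEEEproof}

\section{Conclusions and Open Problems}
\label{sec:end}

For the fields of Assumption~\ref{as:field}, open-loop exploration has a definite tradeoff between speed and accuracy. With $\rho\geq1$ gradient lines per unit volume, the least achievable density of missed extrema has order $\rho^{-5/2}$, and finding all of them in a volume $N$ takes on the order of $N^{7/5}$ lines. Uniform random starts attain both orders. Feedback saves a factor $N^{2/5-o(1)}$, which is a counterpart, for the exploration phase, of the advantage observed in the simulations of \cite{BB}.

Three questions remain. First, for $d\geq3$ we have determined the orders of magnitude but not a limit law. The limiting volume then involves the global shape of the strongly attracting directions. Second, the topology guided protocol \cite[Alg.~1]{BB} starts its gradient lines on mapped isolines. It is not open loop, and our results do not decide whether its feedback suffices to beat $N^{7/5}$. Third, we have counted all extrema equally, although those responsible for the exponent are very shallow. Weighting each missed extremum by its contribution to the conditional entropy of \cite{BB} may lead to a different exponent.

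\end{document}
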